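\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=22mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\K}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title[Learning Nonlinear Inverse Operators]{Learning Nonlinear Inverse Operators via Signed Nystr\"om Approximation: Minimax Exponents and Computational Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how to invert an unknown operator between Hilbert spaces from $n$ pairs of measurements and signals. The signals have an arbitrary law on a known ellipsoid with semi-axes $j^{-s}$. The forward operator is bounded and holomorphic near the ellipsoid, its inverse is H\"older continuous of order $\theta\in(0,1]$, and measurement errors have norm at most $\delta$. For every $\theta<1$, regressing the signal on the measurement with any scalar kernel has at best a logarithmic worst-case rate. We introduce a Nystr\"om method with positively and negatively weighted landmarks whose mean squared error is $O(\delta^{2\theta}+n^{-\min\{1,2s\theta\}+\eta})$ for every $\eta>0$, and we show that these exponents are minimax optimal. The guarantee extends to concave index functions and to arbitrary data streams. For $\theta>1/2$ the method runs in polynomial time. For $\theta<1/2$ no polynomial-time learner has an algebraic worst-case rate, provided that injective one-way functions exist.
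\end{abstract}

\maketitle

\section{Introduction}

Deblurring, tomography and coefficient identification all ask for a signal $y$ given a degraded measurement
\[
x=A(y)+e,\qquad \|e\|\le\delta .
\]
When the forward operator $A$ is unknown, the reconstruction map $x\mapsto y$ has to be learned from examples. We ask how many examples can replace knowledge of $A$, and whether they can be used efficiently.

Gupta, Silmana and Sivananthan \cite{GSS} treat such tasks as regression in a vector-valued reproducing kernel Hilbert space (vRKHS). Building on Rudi et al.\ \cite{RCR} and Meunier et al.\ \cite{Meu}, they analyze Nystr\"om subsampling under general source conditions and apply it to deblurring and to the inverse Radon transform. Their analysis places the target in the vRKHS. For the Gaussian kernel this makes the target Lipschitz continuous, which the inverse in an ill-posed problem is not. What one usually has is a conditional stability estimate $\|y-y'\|\le\varphi(\|A(y)-A(y')\|)$ on a compact set of signals.

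Continuity of the target is too weak to give good rates in infinite dimensions. Kovachki et al.\ \cite{KLM} and Adcock et al.\ \cite{AMP} showed that generic Lipschitz or finitely differentiable operators cannot be learned at algebraic rates. Reinhardt et al.\ \cite{RWZ} obtained algebraic rates for holomorphic targets. Hoang et al.\ \cite{HWZ} studied the corresponding minimax problem, and Alberti et al.\ \cite{AHRS} studied kernel methods for analytic targets. In an inverse problem, however, the holomorphic map is $A$, while the target is $A^{-1}$.

For linear problems, de Hoop et al.\ \cite{HKNS} derived rates for learning possibly unbounded operators with known eigenvectors, and Aspri et al.\ \cite{AKS} studied regularization by projection onto training pairs. For nonlinear problems one can learn a surrogate for $A$ and invert it; see \cite{Kir} for data-driven approaches. The difficulty is that examples control the surrogate only where the signals lie, whereas the inversion also searches elsewhere. When $A$ is known, de Hoop et al.\ \cite{HQS} proved local convergence of Landweber iteration under H\"older stability of order above $1/2$. Alberti and Santacesaria \cite{AS} obtained global convergence on finite-dimensional sets by adding a lattice search. We know of no earlier minimax result, or polynomial-time guarantee, for an unknown nonlinear ill-posed operator and an arbitrary signal law.

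Our method learns a quadratic energy on pairs $(x,y)$ and reconstructs by minimizing it in $y$. Minimizing such a form to recover a function from its graph is the idea of the Christoffel--Darboux approximation of Marx et al.\ \cite{Marx}. Training on the correct output and a wrongly predicted one goes back to the structured perceptron \cite{Col}. Signed rank-one updates and determinant arguments appear in metric learning \cite{Dav} and in the second-order perceptron \cite{CCG}. The new observation is that a failed Gauss--Newton reconstruction yields a valid update, and that the number of updates is governed by the approximability of $A$ alone.

\medskip
\textbf{Main Contributions.} Suppose that the signals lie in a known ellipsoid with semi-axes $j^{-s}$, that $A$ is bounded and holomorphic near it, and that $\varphi$ is a concave index function.
\begin{enumerate}[label=(\roman*)]
\item On any stream of $n$ pairs, and for all $\eps\in[\delta,1]$, our method errs by more than a constant times $\varphi(\eps)$ at most $O(n^\eta\eps^{-1/s})$ times (Theorem~\ref{thm:main}). For i.i.d.\ data and $\varphi(t)\asymp t^\theta$, its risk is $O(\delta^{2\theta}+n^{-\min\{1,2s\theta\}+\eta})$. Here $\eta>0$ is arbitrary, and the exponents are optimal (Theorem~\ref{thm:minimax}).
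\item For every $\theta<1$, direct regression with any scalar kernel, including the Nystr\"om estimators of \cite{GSS}, has worst-case risk at least a negative power of $\log n$. This holds already for quadratic $A$ and exact data (Theorem~\ref{thm:direct}).
\item For $\theta>1/2$ the optimal exponents are attained in polynomial time (Proposition~\ref{prop:time}). For $\theta<1/2$ no algebraic rate is attainable in polynomial time if injective one-way functions exist (Theorem~\ref{thm:hard}). In both statements $s$ is rational and the data are rational vectors.
\end{enumerate}

Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:conv} analyzes it. Section~\ref{sec:low} proves the lower bounds. Section~\ref{sec:app} gives an application to tomography.

\section{Kernel Methods for Inverse Operators: Background and Proposed Algorithm}\label{sec:alg}

Let $\X$ and $\Y$ be real separable Hilbert spaces. Fix an orthonormal basis $(e_j)_{j\ge1}$ of $\Y$, write $y_j=\langle y,e_j\rangle$, and for $s>0$ put
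\[
\mathcal E_s=\Big\{y:\sum_j j^{2s}y_j^2\le1\Big\}.
\]
The signals lie in a known nonempty closed convex set $\K\subseteq\mathcal E_s$. The training pairs are $(x^i,y^i)$ for $1\le i\le n$, where $n\ge2$. When they are i.i.d.\ with law $\rho$, the risk of an estimator is
\[
\mathcal R(\widehat f)=\mathbb E\|\widehat f(x)-y\|^2 .
\]
The expectation is over the sample, the randomness of the estimator, and an independent pair $(x,y)\sim\rho$.

\begin{definition}
An estimator is \emph{direct of size $D$} if all coordinates of $\widehat f$ lie in one space of real functions on $\X$, of dimension at most $D$, that is determined by $x^1,\dots,x^n$ and independent randomness. The coefficients may depend on all the data in any way.
\end{definition}

For any scalar kernel $k$, every estimator $\sum_i k(x^i,\cdot)\,b_i$ with $b_i\in\Y$ is direct of size $n$. This covers all spectral filters and all choices of landmarks among the training inputs. Choosing among $H$ kernels by cross-validation gives size $nH$.

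\subsection{The Gaussian vRKHS}
We place the Gaussian kernel $k_\gamma(y,y')=e^{-\gamma\|y-y'\|^2}$ on the \emph{signals}. Let $\HH$ be its RKHS and $\phi(y)=k_\gamma(y,\cdot)$. As in finite dimensions \cite{SHS}, expanding $e^{2\gamma\langle y,y'\rangle}$ gives the orthonormal basis
\[
\psi_\alpha(y)=\sqrt{(2\gamma)^{|\alpha|}/\alpha!}\;y^\alpha e^{-\gamma\|y\|^2},
\]
indexed by finitely supported multi-indices. The vRKHS $\mathcal G$ of $k_\gamma\,\mathrm{Id}_\X$ consists of the maps $G\phi(\cdot)$ with $G:\HH\to\X$ Hilbert--Schmidt, and its norm is $\|G\|_{\mathcal S_2}$ \cite{Meu}. Translations are isometries of $\mathcal G$.

For $x\in\X$ and $u,v\in\K$ define the linearized features
\[
\phi(u,v)=\phi(u)+D\phi(u)(v-u),\qquad \Psi(x,u,v)=\big(x,\phi(u,v)\big)\in\mathcal Z:=\X\oplus\HH .
\]
They are affine in $v$. With $\Delta=u-u'$, $p=v-u$ and $p'=v'-u'$, differentiation of the kernel gives
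\begin{equation}\label{eq:ip}
\langle\phi(u,v),\phi(u',v')\rangle=e^{-\gamma\|\Delta\|^2}\big[(1-2\gamma\langle\Delta,p\rangle)(1+2\gamma\langle\Delta,p'\rangle)+2\gamma\langle p,p'\rangle\big].
\end{equation}

\subsection{Signed Nystr\"om method}
The method consists of several \emph{units}. A unit has a target accuracy $r>0$, a finite $h$-net $\K_h\subseteq\K$, and a number $\ell\ge0$ of Gauss--Newton steps. Put $r_k=2^{\ell-k}r$ and $\tau=2^{-n}$. The unit maintains a positive definite operator $S$ on $\mathcal Z$, initially the identity, and the energy $E_S(z)=\langle z,S^{-1}z\rangle$. It processes the pairs one at a time.

\medskip
\noindent\emph{Prediction.} Given $x$, choose $u_0$ to minimize $E_S(\Psi(x,u,u))$ over $u\in\K_h$. For $k=1,\dots,\ell$, choose $u_k$ to minimize the convex quadratic function $v\mapsto E_S(\Psi(x,u_{k-1},v))$ over $\K$. Each minimization may have additive error $\tau$. The output is $u_\ell$.

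\medskip
\noindent\emph{Update.} Given the true signal $y$, do nothing if $\|u_\ell-y\|\le r$. Otherwise let $k$ be the first index with $\|u_k-y\|>r_k$, and define two landmarks.
\begin{itemize}
\item If $k=0$, take $\bar y\in\K_h$ with $\|\bar y-y\|\le h$. Put $v=u_0$, $a=\Psi(x,\bar y,\bar y)$ and $b=\Psi(x,v,v)$.
\item If $k\ge1$, take $v$ on the segment $[y,u_k]$ with $r_k<\|v-y\|\le2r_k$. Put $a=\Psi(x,u_{k-1},y)$ and $b=\Psi(x,u_{k-1},v)$.
\end{itemize}
Choose $w$ with $1\le w\,(E_S(a)+\tau)\le2$ and replace $S$ by
\begin{equation}\label{eq:update}
S^+=S+w\Big(a\otimes a-\tfrac1{16}\,b\otimes b\Big).
\end{equation}

\noindent\emph{Combining the units.} Run one unit for each $r=2^{1-q}$, $0\le q\le\bar q:=\lceil\log^2n\rceil$, and let $f_q(x)$ be its output. Return $f_q(x)$ for the largest $q$ such that
\begin{equation}\label{eq:lepski}
\|f_j(x)-f_{j-1}(x)\|\le3\cdot2^{1-j}\qquad\text{for all }1\le j\le q .
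\end{equation}
This is a rule of Lepski type \cite{Lep}. Let $\widehat f_i$ be the resulting predictor after $i-1$ pairs. The batch estimator $\widehat f$ is $\widehat f_i$ with $i$ uniform on $\{1,\dots,n\}$. All choices are made measurably.

We use two variants. The \emph{exhaustive} variant has $h=2^{-n}$ and $\ell=0$. In the \emph{fast} variant $h$ is independent of $n$, and $\ell$ is the least nonnegative integer with $2^\ell r\ge\sqrt h$.

\begin{proposition}[Representer formula]\label{prop:rep}
At every update, $E_S(b)\le E_S(a)+\tau$ and $S^+\succeq\frac78S$. Let $z_1,\dots,z_m$ be the landmarks collected so far, $\mathbf K$ their Gram matrix, and $W$ the diagonal matrix of their signed weights $w$ and $-w/16$. Then
\begin{equation}\label{eq:rep}
E_S(z)=\|z\|^2-\mathbf k_z^\top(\mathbf K+W^{-1})^{-1}\mathbf k_z,\qquad(\mathbf k_z)_i=\langle z_i,z\rangle .
\end{equation}
\end{proposition}

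\begin{proof}
For $k=0$ the first inequality follows from the choice of $u_0$. For $k\ge1$ the minimized function is convex and is at most $E_S(a)+\tau$ at both $y$ and $u_k$, hence also at $v$. Thus $wE_S(b)\le2$. Since $b\otimes b\preceq E_S(b)S$, we get $S^+\succeq\frac78S$.

Write $S=I+UWU^*$, where the columns of $U$ are the landmarks. The Woodbury identity shows that $\mathbf K+W^{-1}$ has inverse $W-WU^*S^{-1}UW$, and it gives \eqref{eq:rep}.
\end{proof}

Thus the energy is the residual of a Nystr\"om approximation with a signed diagonal regularization.

\section{CONVERGENCE ANALYSIS OF THE SIGNED NYSTR\"OM METHOD}\label{sec:conv}

\begin{assumption}[Forward operator]\label{as:1}
For some $R\in(0,1]$ and $M>0$, the map $A:\K\to\X$ extends holomorphically to the open $R$-neighborhood of $\K$ in the complexification of $\Y$, and $\|A\|\le M$ there.
\end{assumption}

\begin{assumption}[Conditional stability]\label{as:2}
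There is a concave index function $\varphi$, that is, a continuous, strictly increasing, concave function on $[0,\infty)$ with $\varphi(0)=0$, such that
\[
\|y-y'\|\le\varphi\big(\|A(y)-A(y')\|\big)\qquad\text{for all }y,y'\in\K .
\]
\end{assumption}

\begin{assumption}[Data]\label{as:3}
Every pair satisfies $y\in\K$ and $\|x-A(y)\|\le\delta$, where $0\le\delta\le1$.
\end{assumption}

Put $c_0=M/R^2$. Cauchy's estimates and the convexity of $\K$ give, for $u,v\in\K$,
\begin{equation}\label{eq:taylor}
\|A(v)-A(u)\|\le c_0\|v-u\|,\qquad\|A(v)-A(u)-DA(u)(v-u)\|\le c_0\|v-u\|^2 .
\end{equation}
Throughout we take $\gamma=\Gamma\log n$ with a fixed $\Gamma\ge64s/R^2$. In the fast variant we require
\begin{equation}\label{eq:fast}
\varphi(224\,c_0t^2)\le t\qquad\text{for }0<t\le\sqrt h .
\end{equation}
Every sufficiently small $h$ satisfies this if $\varphi(t)=o(\sqrt t)$ as $t\to0$. Neither variant needs to know $\delta$, and the exhaustive variant does not need to know $\varphi$. Constants $C$ and lower limits on $n$ may depend on $s,R,M,\Gamma,\varphi,\eta$, but not otherwise on $\K$, $A$ or the data.

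The first lemma bounds the number of updates when some Hilbert--Schmidt operator separates the two kinds of landmarks.

\begin{lemma}\label{lem:count}
Let $B:\mathcal Z\to\X$ satisfy $\|B\|_{\mathcal S_2}\le\Lambda$, let $\mathcal V\subseteq\mathcal Z$ be a subspace of dimension at most $D$, and let $\xi>0$ satisfy $\tau\le\xi^2/\Lambda^2$. Suppose that at every update of a unit
\[
\|Bb\|\ge6\max\{\|Ba\|,\xi\},\qquad\dist(a,\mathcal V)\le\xi,\qquad\|a\|\le\kappa .
\]
Then the number $T$ of updates satisfies $T\le4D\log(1+2\kappa^2\Lambda^2/\xi^2)+8\Lambda^2$.
\end{lemma}

\begin{proof}
\underline{\emph{The trace.}} The quantity $\operatorname{Tr}(BSB^*)$ is nonnegative and is initially at most $\Lambda^2$. An update changes it by
\[
w\big(\|Ba\|^2-\tfrac1{16}\|Bb\|^2\big)\le-\tfrac5{144}\,w\|Bb\|^2\le-w\xi^2 .
\]
Hence it never exceeds $\Lambda^2$, and the weights satisfy $\sum_tw_t\le\Lambda^2/\xi^2$. Moreover,
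\[
36\xi^2\le\|Bb\|^2\le\|BS^{1/2}\|^2E_S(b)\le\Lambda^2(E_S(a)+\tau).
\]
Therefore $E_S(a)\ge\tau$ and $wE_S(a)\ge1/2$.

\underline{\emph{The determinant.}} The operators $S$ are finite-rank perturbations of $I$, so their determinants are defined. By \eqref{eq:update},
\[
\frac{\det S^+}{\det S}=\big(1+wE_S(a)\big)\Big(1-\frac{wE_S(b)}{16}\Big)+\frac{w^2}{16}\langle a,S^{-1}b\rangle^2\ge\frac32\cdot\frac78>e^{1/4}.
\]
Thus the final operator satisfies $\log\det S\ge T/4$. Split $a_t=a_t'+a_t''$ along $\mathcal V\oplus\mathcal V^\perp$. Then
\[
S\preceq I+2\sum_tw_t\,a_t'\otimes a_t'+2\sum_tw_t\,a_t''\otimes a_t'' .
\]
The right side is block diagonal. Bounding the first block by its norm and the second by $\log\det(I+X)\le\operatorname{Tr}X$ gives
\[
\log\det S\le D\log\Big(1+2\kappa^2\sum_tw_t\Big)+2\xi^2\sum_tw_t .
\]
The bound on $\sum_tw_t$ completes the proof.
\end{proof}

The operator $B$ will come from an approximation of $A$. Li and Zhang \cite{LZ}, improving on Cohen and DeVore \cite{CD}, showed that holomorphic maps preserve the decay exponent of Kolmogorov widths. We need an approximation with that exponent in the Gaussian vRKHS, with control of its norm and first derivative.

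\begin{lemma}\label{lem:approx}
Let Assumption~\ref{as:1} hold and let $\eta>0$. For all large $n$ and all real $N\in[1,n]$ there are a subspace $V\subseteq\HH$ and an operator $G:\HH\to\X$ vanishing on $V^\perp$ such that $\dim V\le n^\eta N$, $\|G\|_{\mathcal S_2}^2\le n^\eta N$ and, for all $u,v\in\K$,
\[
\dist(\phi(u,v),V)\le n^\eta N^{-s},\qquad\|G\phi(u,v)-A(u)-DA(u)(v-u)\|\le n^\eta N^{-s}.
\]
\end{lemma}

\begin{proof}
We may assume $\eta<\min\{1,s\}$. Write $X\lessapprox Y$ if $X\le Cn^{c\eta}Y$ with $c$ depending only on $s$. Since $\eta$ is arbitrary, it suffices to prove the bounds in this sense.

Put $t=s-\eta$ and fix $J\ge2$ with $e^{2s}J^{-2\eta}\le\min\{\eta/\Gamma,R^2/32\}$. Let $P$ be the projection onto the first $J$ coordinates. Set $\omega_j=0$ for $j\le J$, $\omega_j=\lceil\log j\rceil$ for $j>J$, and $\omega(\alpha)=\sum_j\omega_j\alpha_j$. For $y\in\K$,
\begin{equation}\label{eq:tail}
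\|P^\perp y\|^2\le\sum_{j>J}e^{2t\omega_j}y_j^2\le\min\{\eta/\Gamma,\,R^2/32\}.
\end{equation}

\underline{\emph{Step 1: the subspace.}} Let $V$ be spanned by the $\psi_\alpha$ with $\omega(\alpha)\le\log N$ and $\alpha_1+\dots+\alpha_J\le\log^2n$. Since $1\le N^{1+\eta}e^{-(1+\eta)\omega(\alpha)}$ for these indices,
\[
\dim V\le(1+\log^2n)^JN^{1+\eta}\prod_{j>J}(1-j^{-1-\eta})^{-1}\lessapprox N .
\]
The numbers $\psi_\alpha(y)^2$ are the joint probabilities of independent Poisson variables $\alpha_j$ with means $2\gamma y_j^2$. Markov's inequality and \eqref{eq:tail} give
\begin{equation}\label{eq:poisson}
\sum_{\omega(\alpha)>\log N}\psi_\alpha(y)^2\le n^{2\eta}N^{-2t},\qquad\sum_{\alpha_1+\dots+\alpha_J>\log^2n}\psi_\alpha(y)^2\le e^{4\gamma-\log^2n}.
\end{equation}
Hence $\dist(\phi(y),V)\lessapprox N^{-s}$ on $\K$.

\underline{\emph{Step 2: averaging Taylor polynomials.}} Let $\Omega=\{a\in P\Y:\dist(a,\K)<R/2\}$ and $p=\lfloor\gamma R^2/32\rfloor$. For $a\in\Omega$ let $T_a(\zeta)$ be the Taylor polynomial of degree $p$ of $A(a+\zeta)$. Its term of degree $k$ has norm at most $M(2\|\zeta\|/R)^k$. Using $\max\{1,x\}\le e^{x^2/2}$, we obtain for all complex $\zeta$
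\begin{equation}\label{eq:growth}
\|T_a(\zeta)\|\le2M\max\{1,4\|\zeta\|/R\}^p\le2Me^{\gamma\|\zeta\|^2/4}.
\end{equation}
For $y\in\K$ we claim that
\[
\|T_a(y-a)-A(y)\|\le3Me^{-\gamma R^2/64}e^{\gamma\|y-a\|^2/2}.
\]
If $\|y-a\|\le R/4$, the left side is at most $M2^{-p}$, which suffices. Otherwise the claim follows from \eqref{eq:growth}. Define
\[
g_0(y)=(\gamma/\pi)^{J/2}\int_\Omega e^{-\gamma\|Py-a\|^2}\,T_a(y-a)\,da .
\]
By \eqref{eq:tail}, $\Omega$ contains the ball of radius $R/4$ about $Py$ in $P\Y$. The Gaussian weight therefore has mass at most $2^{J/2}e^{-\gamma R^2/32}$ outside $\Omega$. Integrating the claim, and using \eqref{eq:tail} and $e^{-\gamma R^2/64}\le n^{-s}$, gives $\|g_0-A\|\lessapprox n^{-s}$ on $\K$.

\underline{\emph{Step 3: truncation.}} The function $H_a(\zeta)=\exp(\gamma\sum_{j>J}\zeta_j^2)\,T_a(\zeta)$ is entire, and
\begin{equation}\label{eq:H}
\|H_a(\zeta)\|\le2M\exp\big(\tfrac14\gamma\|P\zeta\|^2+\tfrac54\gamma\|P^\perp\zeta\|^2\big).
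\end{equation}
Let $h_{a,\alpha}$ be its monomial coefficients and put $H_a^N(\zeta)=\sum_{\omega(\alpha)\le\log N}h_{a,\alpha}\zeta^\alpha$. This is a polynomial in the variables with $j\le\max\{J,N\}$. Define
\[
g(y)=(\gamma/\pi)^{J/2}\int_\Omega e^{-\gamma\|y-a\|^2}H_a^N(y-a)\,da .
\]
The same formula with $H_a$ in place of $H_a^N$ gives $g_0$.

Fix $y\in\K$ and $\zeta=y-a$. By \eqref{eq:tail} and \eqref{eq:H}, the function $z\mapsto H_a\big((z^{\omega_j}\zeta_j)_j\big)$ is holomorphic for $|z|<e^t$ and is bounded there by $2Mn^{5\eta/4}e^{\gamma\|Py-a\|^2/4}$. Its Taylor polynomial of degree $\lfloor\log N\rfloor$, evaluated at $z=1$, is $H_a^N(\zeta)$. Cauchy's estimates give
\[
\|H_a(\zeta)-H_a^N(\zeta)\|\lessapprox N^{-t}e^{\gamma\|Py-a\|^2/4}.
\]
Integrating in $a$ and using Step 2, we get $\|g-A\|\lessapprox N^{-s}$ on $\K$.

\underline{\emph{Step 4: the norm.}} For $j\le\max\{J,N\}$ let $Z_j$ be independent circular complex Gaussians with $\mathbb E|Z_j|^2=e^{-(1+\eta)\omega_j}/(2\gamma)$, and let $Z_j=0$ otherwise. By orthogonality of the monomials, the squared norm of $e^{-\gamma\|\cdot\|^2}H_a^N$ in the complexification of $\mathcal G$ is
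\[
\sum_{\omega(\alpha)\le\log N}\frac{\alpha!\,\|h_{a,\alpha}\|^2}{(2\gamma)^{|\alpha|}}\le N^{1+\eta}\,\mathbb E\|H_a(Z)\|^2\le4M^2N^{1+\eta}\big(\tfrac43\big)^J\prod_{j>J}\big(1-\tfrac54j^{-1-\eta}\big)^{-1}.
\]
The last step uses \eqref{eq:H} and $\mathbb Ee^{c|Z_j|^2}=(1-c\,\mathbb E|Z_j|^2)^{-1}$. Translations are isometries and $\Omega$ has bounded volume, so $\|g\|_{\mathcal G}^2\lessapprox N$.

Translation by $a\in P\Y$ affects only the first $J$ variables. Hence $g$ involves only those $\psi_\alpha$ with $\omega(\alpha)\le\log N$. Let $G$ be the Hilbert--Schmidt operator of $\operatorname{Re}g$ composed with the projection $P_V$ onto $V$. By the second bound in \eqref{eq:poisson}, this projection changes the values on $\K$ by less than any fixed negative power of $n$, for large $n$. Thus $\|G\|_{\mathcal S_2}^2\lessapprox N$ and $\|G\phi-A\|\lessapprox N^{-s}$ on $\K$.

\underline{\emph{Step 5: linearization.}} Let $f$ be either $G\phi-A$ or $(I-P_V)\phi$ along the segment from $u$ to $v$, parametrized by $[0,1]$. We must bound $f(0)+f'(0)$. We know that $\|f\|_\infty\lessapprox N^{-s}$. For fixed $q$, the $q$th derivatives of $\phi$ and $A$ along the segment are $O(\gamma^{q/2})$ and $O(1)$, so $\|f^{(q)}\|_\infty\lessapprox n$. Taylor's formula on $[0,\sigma]$ and equivalence of norms on polynomials of degree less than $q$ give
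\[
\|f'(0)\|\le C_q\big(\sigma^{-1}\|f\|_\infty+\sigma^{q-1}\|f^{(q)}\|_\infty\big),\qquad0<\sigma\le1 .
\]
Take $\sigma=n^{-\eta}$ and $q\ge1+(s+1)/\eta$.
\end{proof}

We can now prove the main result. It makes no probabilistic assumption on the data.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. Use the exhaustive variant, or the fast variant under \eqref{eq:fast}. For every $\eta>0$, every sequence of $n$ pairs and every positive $\eps\in[\delta,1]$,
\[
\#\big\{i\le n:\|\widehat f_i(x^i)-y^i\|>448\,\varphi(\eps)\big\}\le Cn^\eta\eps^{-1/s}.
\]
Moreover, each unit with $r\ge56\varphi(\eps)$ stores at most $Cn^\eta\eps^{-1/s}$ landmarks.
\end{theorem}

\begin{proof}
It suffices to prove the bounds with $\eta$ replaced by a fixed multiple of itself. Define $N\ge1$ by $n^\eta N^{-s}=\eps$. The claims are trivial if $n$ is bounded or $N>n$, so assume that $n$ is large and $N\le n$. In particular $\eps\ge n^{-s}$.

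Take $V$ and $G$ from Lemma~\ref{lem:approx}. Let $\Pi$ be the projection onto the range of $G$, and put
\[
B(x,f)=\Pi x-Gf,\qquad\mathcal V=\Pi\X\oplus V .
\]
Both $\|B\|_{\mathcal S_2}^2$ and $\dim\mathcal V$ are at most $2n^\eta N$. For a data pair $(x,y)$ we have $\|x-\Pi x\|\le\|x-G\phi(y)\|\le2\eps$. Together with \eqref{eq:taylor} this gives, for all $u,v\in\K$,
\begin{equation}\label{eq:res}
\big\|B\Psi(x,u,v)-\big(A(y)-A(v)\big)\big\|\le4\eps+c_0\|v-u\|^2,\qquad\dist(\Psi(x,u,v),\mathcal V)\le3\eps .
\end{equation}
By \eqref{eq:ip}, also $\|\Psi(x,u,v)\|^2\le(M+1)^2+1+8\gamma$.

\underline{\emph{One unit.}} Let $r\ge56\varphi(\eps)$. Put $\xi_0=4\eps+c_0h$, and $\xi_k=4\eps+16c_0r_k^2$ for $k\ge1$. We claim that
\begin{equation}\label{eq:adm}
\varphi(7\xi_k)\le r_k\qquad(0\le k\le\ell).
\end{equation}
Concavity gives $\varphi(56\eps)\le r\le r_k$. In the exhaustive variant $7\xi_0\le56\eps$ for large $n$, which proves the claim. In the fast variant $r_0\ge\sqrt h$, while $r_k<\sqrt h$ for $k\ge1$. Since
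\[
7\xi_0\le\max\{56\eps,14c_0h\},\qquad7\xi_k\le\max\{56\eps,224c_0r_k^2\}\quad(k\ge1),
\]
the claim follows from \eqref{eq:fast}.

Consider an update with index $k$. Since $\|v-y\|>r_k$, Assumption~\ref{as:2} and \eqref{eq:adm} force $\|A(y)-A(v)\|>7\xi_k$. If $k\ge1$, then $\|y-u_{k-1}\|\le2r_k$ by the minimality of $k$, and hence $\|v-u_{k-1}\|\le4r_k$. If $k=0$, then $\|A(y)-A(\bar y)\|\le c_0h$. In both cases \eqref{eq:res} yields
\[
\|Ba\|\le\xi_k,\qquad\|Bb\|\ge6\xi_k .
\]
Lemma~\ref{lem:count} applies with $\xi=4\eps$ and $\Lambda^2=D=2n^\eta N$, since $2^{-n}\le\xi^2/\Lambda^2$ for large $n$. The unit therefore makes at most $Cn^\eta N\log n$ updates. These are exactly the rounds in which its error exceeds $r$.

\underline{\emph{The combined predictor.}} As $\K$ has diameter at most $2$, we may assume $56\varphi(\eps)\le2$. Let $q$ be the largest integer with $2^{1-q}\ge56\varphi(\eps)$. Since $\varphi(\eps)\ge\varphi(1)n^{-s}$, we have $q\le\bar q$ for large $n$. In a round where units $0,\dots,q$ all meet their targets, \eqref{eq:lepski} holds up to $q$. The returned point is then within
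\[
2^{1-q}+3\sum_{j>q}2^{1-j}=4\cdot2^{1-q}<448\,\varphi(\eps)
\]
of $y$. There are at most $Cn^\eta N\log^3n$ other rounds, and $N=n^{\eta/s}\eps^{-1/s}$.
\end{proof}

\begin{corollary}\label{cor:rate}
Suppose in addition that the pairs are i.i.d. Then, for all positive $\eps\in[\delta,1]$,
\begin{equation}\label{eq:prob}
\mathbb P\big(\|\widehat f(x)-y\|>448\,\varphi(\eps)\big)\le Cn^{\eta-1}\eps^{-1/s}.
\end{equation}
If $\varphi(t)=c_1t^\theta$ with $0<\theta\le1$, then
\begin{equation}\label{eq:rate}
\mathcal R(\widehat f)\le C\big(\delta^{2\theta}+n^{-\min\{1,\,2s\theta\}+\eta}\big).
\end{equation}
\end{corollary}

\begin{proof}
The predictor $\widehat f_i$ is independent of $(x^i,y^i)$. Taking expectations in Theorem~\ref{thm:main} and dividing by $n$ gives \eqref{eq:prob}. The error never exceeds $2$. Integrating its tail with $\eps_*=\max\{\delta,n^{-s}\}$ gives
\[
\mathcal R(\widehat f)\le C\eps_*^{2\theta}+Cn^{\eta-1}\Big(1+\int_{\eps_*}^1\eps^{2\theta-1-1/s}\,d\eps\Big).
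\]
The integral is at most $s\log n\cdot\max\{1,n^{1-2s\theta}\}$, and $\eta$ is arbitrary.
\end{proof}

For statements about running time, $s$ is rational, $\X=\Y=\ell^2$, and data vectors are given as finite lists of rational coordinates. Rounding errors in the data can be included in $\delta$. A \emph{polynomial-time learner} receives the sample and a new $x$, and returns $\widehat f(x)$ in time polynomial in the length of this input. It may be randomized.

\begin{proposition}\label{prop:time}
Let $\K=\mathcal E_s$ and $\varphi(t)=c_1t^\theta$ with $1/2<\theta\le1$. Under Assumptions~\ref{as:1}--\ref{as:3}, a polynomial-time learner attains \eqref{eq:rate} for i.i.d.\ data.
\end{proposition}

\begin{proof}
Truncate the signals to their first $n$ coordinates. This moves them by at most $n^{-s}$ and increases $\delta$ by at most $c_0n^{-s}$, which does not affect \eqref{eq:rate}. Run the fast variant on $\mathcal E_s\cap\mathbb R^n$ with rational $\Gamma$ and $h$. For large $n$ the net can be one fixed finite set of rational vectors. There are $O(\log^2n)$ units. Each stores at most $2n$ landmarks and solves $O(\log^2n)$ convex quadratic problems per pair.

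It remains to control the precision. Proposition~\ref{prop:rep} gives $\|S^{-1}\|\le(8/7)^n$, so all weights $w$ lie between $2^{-O(n)}$ and $2/\tau$. Hence $\mathbf K+W^{-1}$ and its inverse $W-WU^*S^{-1}UW$ have norm $2^{O(n)}$. By \eqref{eq:ip} and \eqref{eq:rep}, energies can be evaluated to any polynomial number of bits in polynomial time. The ellipsoid method \cite{GLS} therefore solves each quadratic problem to accuracy $\tau/2$ in polynomial time. The objectives are $2^{O(n)}$-Lipschitz, so each solution can be shrunk slightly and rounded to a feasible $\tau$-minimizer with $O(n)$ bits per coordinate. Finally, $w$ can be a rational with $O(n)$ bits, and $v$ can be $y+2^{-i}(u_k-y)$ with $i\le\bar q$. Bit lengths thus do not accumulate from round to round.
\end{proof}

\begin{remark}
The net in the fast variant has size independent of $n$, but this size can be exponential in $h^{-1/s}$. We make no claim about practical running times.
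\end{remark}

\section{LOWER BOUNDS}\label{sec:low}

Let $\mathcal P(\varphi,\delta)$ be the set of laws that satisfy Assumptions~\ref{as:1}--\ref{as:3} for some $A$, with $\X=\Y=\ell^2$, $\K=\mathcal E_s$, $R=1$ and $M=4$. We normalize $\varphi(1)\ge4$, so that $\min\{t,2\}\le\varphi(t)/2$. We write $\mathcal P_\theta(\delta)$ when $\varphi(t)=4t^\theta$. All forward operators below are polynomials, and it suffices to bound them on the complex ball of radius $2$.

\subsection{Minimax optimality}

\begin{theorem}\label{thm:minimax}
For every $\eta>0$ there are $c>0$ and $\eps_0\in(0,1]$ such that, for all $n\ge2$, all $0<\eps\le\eps_0$ and every estimator,
\[
\sup_{\mathcal P(\varphi,0)}\mathbb P\big(\|\widehat f(x)-y\|\ge c\,\varphi(\eps)\big)\ge c\min\big\{1,\ n^{-1}\eps^{-1/(s+\eta)}\big\}.
\]
For $0<\theta\le1$, every estimator satisfies $\sup_{\mathcal P_\theta(\delta)}\mathcal R(\widehat f)\ge c\,\big(\delta^{2\theta}+n^{-\min\{1,\,2(s+\eta)\theta\}}\big)$.
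\end{theorem}

\begin{proof}
For $0<\eps\le1$ let $j_0$ be the least positive integer with $r:=j_0^{-s}\le\varphi(\eps)/4$. Then $r\ge c\varphi(\eps)$. Put $\mu=4\eps/\varphi(\eps)\le1$, so that $\mu r\le\eps$. Let $g$ be a real polynomial that does not depend on $y_{j_0}$ and is bounded by $1$ on the complex ball of radius $2$. It is then $1$-Lipschitz on $\mathcal E_s$. Define
\[
A(y)_{j_0}=\mu y_{j_0}-g(y),\qquad A(y)_j=y_j\quad(j\ne j_0).
\]
Assumption~\ref{as:1} holds. Let $t=\|A(y)-A(y')\|$. The coordinates other than $j_0$ differ by at most $\min\{t,2\}\le\varphi(t)/2$ in norm. By concavity,
\[
|y_{j_0}-y'_{j_0}|\le\min\{2r,2t/\mu\}\le\tfrac12\varphi(\eps)\min\{1,t/\eps\}\le\tfrac12\varphi(t).
\]
So Assumption~\ref{as:2} holds too.

Fix an integer $k\ge1/(2\eta)$. Choose $k$ disjoint blocks of $m$ indices in $\{1,\dots,km+1\}\setminus\{j_0\}$. Let $\mathbf i=(i_1,\dots,i_k)$ range over the $N=m^k$ choices of one index per block. With independent random signs $\sigma_{\mathbf i}$ and $\lambda=(km+1)^{-s}/(2\sqrt k)$, put
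\[
g(y)=\frac{\mu r}{2\lambda^k}\sum_{\mathbf i}\sigma_{\mathbf i}\,y_{i_1}\cdots y_{i_k}.
\]
The sum is a $k$-linear form in the blocks. At fixed real unit vectors it is a Rademacher sum of variance one. Its norm is at most twice its maximum over a product of $1/(2k)$-nets, and this product has at most $(1+4k)^{km}$ points. By Hoeffding's inequality, the norm is at most $C_k\sqrt m$ with probability at least $3/4$. Complexification costs a factor of at most $2^k$. On this event $|g|\le C\eps m^{sk+1/2}$ on the complex ball of radius $2$. For small $\eps$ we may thus take $m\asymp\eps^{-1/(sk+1/2)}$ so that $|g|\le1$. Then $N\ge c\eps^{-1/(s+\eta)}$.

The points $y^{\mathbf i}=\lambda(e_{i_1}+\dots+e_{i_k})+\frac r2\sigma_{\mathbf i}e_{j_0}$ lie in $\mathcal E_s$. Their measurements $A(y^{\mathbf i})=\lambda(e_{i_1}+\dots+e_{i_k})$ do not depend on the signs. Give each point mass $\min\{1/N,1/n\}$ and put the remaining mass at $0$. With probability at least $\frac14\min\{1,N/n\}$, the test point has an index $\mathbf i$ that is absent from the sample. This event is independent of the signs. Given it, the estimator has no information about $\sigma_{\mathbf i}$, so its error is at least $r/2$ with probability at least $1/2$. Discarding the inadmissible sign patterns leaves conditional probability at least $1/4$. Averaging over the signs proves the first claim.

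Taking $\eps=\eps_0$ and $\eps=\eps_0n^{-(s+\eta)}$ gives the term in $n$ in the second claim. For the term in $\delta$, take $\eps=\delta$, $g=0$, $y=\pm re_{j_0}$ with equal probabilities, and $x=0$.
\end{proof}

\subsection{Failure of direct kernel regression}
In the next construction one complex coefficient of the signal is multiplied by a small transfer factor that depends on the low frequencies. It is a simple model of signal-dependent blur. The final dimension count is the usual one for linear methods \cite{Bar,KMS}.

\begin{theorem}\label{thm:direct}
Let $0<\theta<1$. There is $c=c(s,\theta)>0$ such that, for every sample size, every direct estimator of size $D$ satisfies
\[
\sup_{\mathcal P_\theta(0)}\mathcal R(\widehat f)\ge c\,(\log2D)^{-1-2(s+1)/(1-\theta)} .
\]
The supremum may be restricted to forward operators of degree two.
\end{theorem}

\begin{proof}
Put
\[
J=4\lceil\log_22D\rceil,\quad\mu=\tfrac12J^{-s-1},\quad j_0=J+\big\lceil\mu^{-\theta/(s(1-\theta))}\big\rceil,\quad r=\tfrac12(j_0+1)^{-s}.
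\]
Identify the coordinates $j_0$ and $j_0+1$ with a complex number $\zeta$. For $I\subset\{1,\dots,J\}$ with $|I|=J/2$, let $A_I$ keep all other coordinates and replace $\zeta$ by
\[
\Big(\mu+\mathrm iJ^{-1/2}\sum_{j\in I}y_j\Big)\zeta .
\]
In real coordinates this is a quadratic map, bounded by $4$ on the complex ball of radius $2$.

Let $t=\|A_I(y)-A_I(y')\|$ for $y,y'\in\mathcal E_s$. The unchanged coordinates differ by at most $\min\{t,2\}\le2t^\theta$. The two transfer factors differ by at most $t$ and have modulus at least $\mu$, so $\mu|\zeta-\zeta'|\le2t$. Also $|\zeta-\zeta'|\le2j_0^{-s}$. Hence
\[
|\zeta-\zeta'|\le2(t/\mu)^\theta j_0^{-s(1-\theta)}\le2t^\theta,
\]
and Assumption~\ref{as:2} holds with $\varphi(t)=4t^\theta$.

Let $z$ be uniform on $\{\pm1\}^J$. Take $y_j=\mu\sqrt J\,z_j$ for $j\le J$, take
\[
\zeta=\zeta_I(z):=\frac r{1+\mathrm i\sum_{j\in I}z_j}=r\int_0^\infty e^{-t}\prod_{j\in I}(\cos t-\mathrm iz_j\sin t)\,dt,
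\]
and set the other coordinates to zero. Then $y\in\mathcal E_s$. The measurement consists of $\mu\sqrt J\,z$ and the constant $\mu r$. Its law, and hence the law of the function space used by the estimator, does not depend on $I$.

Project functions of $z$ onto the span of the characters $\chi_{I'}=\prod_{j\in I'}z_j$ with $|I'|=J/2$. The function $\zeta_I$ projects to $r\beta\chi_I$. Since $J/2$ is even,
\[
|\beta|=\int_0^\infty e^{-t}\sin^{J/2}t\,dt\ge cJ^{-1/2}.
\]
The estimate of $\zeta$ projects into a complex space of dimension at most $D$. There are $\binom J{J/2}\ge2D$ orthonormal characters, so their average squared distance from that space is at least $1/2$. The risk averaged over $I$ is therefore at least $cr^2/J$. Finally, $r\ge cJ^{-(s+1)/(1-\theta)}$.
\end{proof}

For $1/2<\theta<1$, direct kernel regression thus needs exponentially many pairs, in a power of the inverse accuracy, on a class that is learnable in polynomial time. This does not conflict with the deblurring and Radon experiments of \cite{GSS}, whose forward operators are linear.

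\subsection{Computational hardness below order one half}
We encode a Boolean circuit as a quadratic map that is stably injective on real vectors. The lifting to products of variables is in the spirit of the low-rank moment arguments of Khot and Saket \cite{KS}.

Consider a NAND circuit with $q\ge2$ wires, taking values $\pm1$, that computes an injective function. Write $z_I=\prod_{j\in I}z_j$. A gate with inputs $j,k$ and output $l$ is the equation
\[
\sum_Ic_Iz_I:=2z_l+z_jz_k+z_j+z_k-1=0 .
\]
Introduce real variables $u_I$ for $1\le|I|\le3$, and set $u_\emptyset=1$. We identify a wire $j$ with $\{j\}$ and write $\triangle$ for symmetric difference. Let $Q(u)$ have the following components:
\begin{enumerate}[label=(\alph*)]
\item $u_Iu_{I'}-u_{I\triangle I'}$, whenever the three sets have size at most $3$;
\item $\sum_Ic_Iu_{I\triangle I'}$, for every gate and every $|I'|\le1$;
\item $u_j$, for every output wire $j$.
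\end{enumerate}
If $u_I=z_I$ for a valid computation $z$, then (a) and (b) vanish. So $Q(u)$ can be computed from the output of the circuit.

\begin{lemma}\label{lem:circuit}
There is an absolute constant $C$ such that, if $L\ge2$ and $\|u\|_\infty,\|u'\|_\infty\le L$, then
\[
\|u-u'\|_\infty\le L^C\|Q(u)-Q(u')\|_\infty .
\]
\end{lemma}

\begin{proof}
Put $m=(u+u')/2$, $p=u-u'$ and $t=\|Q(u)-Q(u')\|_\infty$. Then $m_\emptyset=1$ and $p_\emptyset=0$, and (a) gives
\begin{equation}\label{eq:sine}
|m_Ip_{I'}+p_Im_{I'}-p_{I\triangle I'}|\le t .
\end{equation}
Let the wire $i$ maximize $|p_i|$. Two applications of \eqref{eq:sine} give $\|p\|_\infty\le L^{O(1)}(|p_i|+t)$. It therefore suffices to show that $|p_i|\le L^{C_1}t$ for a large absolute constant $C_1$.

Suppose not. Divide $p$ by $p_i$ and $t$ by $|p_i|$, leaving $m$ unchanged. The inequalities coming from (a)--(c) are preserved, and now $p_i=1$, $\|p\|_\infty\le L^{O(1)}$ and $t<L^{-C_1}$. Write $\approx$ for equality up to $L^{O(1)}t$.

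Taking $I=I'=i$ in \eqref{eq:sine} gives $m_i\approx0$. Taking $I'=i$ then gives $p_{I\triangle i}\approx m_I$ for $|I|\le2$. For any wires $j,k$ it follows that
\[
m_{j\triangle k}\approx p_{j\triangle k\triangle i}\approx m_jp_{k\triangle i}+p_jm_{k\triangle i}\approx m_jm_k+p_jp_k .
\]
Together with \eqref{eq:sine}, this shows that both vectors $\chi^\pm=m\pm p$ satisfy $\chi_j^\pm\chi_k^\pm\approx\chi^\pm_{j\triangle k}$. The case $j=k$ gives $(\chi_j^\pm)^2\approx1$. Hence there are sign vectors $z^\pm$ with $\chi_I^\pm\approx z_I^\pm$ for $|I|\le2$.

By (b), every gate satisfies $\sum_Ic_Ip_I\approx0$ and $\sum_Ic_Im_I\approx\sum_Ic_Ip_{I\triangle i}\approx0$. The integers $\sum_Ic_Iz_I^\pm$ therefore vanish if $C_1$ is large. So $z^+$ and $z^-$ are valid computations. Since $z_j^+-z_j^-\approx2p_j$, they have the same output by (c), but they differ at wire $i$. This contradicts injectivity.
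\end{proof}

By an \emph{injective one-way function} we mean a polynomial-time computable family of injective maps between bit strings of fixed lengths, with the following property. No randomized polynomial-time algorithm recovers a uniform input from its image with probability at least $1/2$ for all large lengths.

\begin{theorem}\label{thm:hard}
Let $s$ be rational and $0<\theta<1/2$, and assume that an injective one-way function exists. Then, for any $C,c>0$, no polynomial-time learner satisfies $\mathcal R(\widehat f)\le Cn^{-c}$ for all $n$ and all laws in $\mathcal P_\theta(0)$ supported on finite rational vectors.
\end{theorem}

\begin{proof}
Take a circuit of polynomial size $q$ for the one-way function. The map $Q$ has $d$ variables and $d'$ components, both polynomial in $q$. Let $J\ge d$ be an integer to be chosen. Let $\lambda$ be a power of two between one half of $(2J)^{-s}d^{-1/2}$ and that number. Split $y=(y',y'')$, where $y''$ consists of the coordinates $J+1,\dots,J+d$, and define
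\[
A(y)=\Big(\frac{\lambda^2}{24d'}\,Q(y''/\lambda),\ y'\Big)\in\ell^2 .
\]
On the complex ball of radius $2$, each component of $Q(y''/\lambda)$ has modulus at most $24/\lambda^2$. So Assumption~\ref{as:1} holds.

Consider two points of $\mathcal E_s$ whose measurements are at distance $t$, and let $(\Delta',\Delta'')$ be their difference. Then $\|\Delta'\|\le\min\{t,2\}\le2t^\theta$ and $\|\Delta''\|\le2J^{-s}$. Lemma~\ref{lem:circuit} with $L=2^{s+1}\sqrt d$ gives $\|\Delta''\|\le q^{C_2}J^st$, where $C_2$ depends only on $s$. Interpolating the last two bounds,
\[
\|\Delta''\|\le2q^{C_2}J^{-s(1-2\theta)}\,t^\theta .
\]
Because $\theta<1/2$, a sufficiently large fixed power $J$ of $q$ makes this at most $2t^\theta$. Assumption~\ref{as:2} then holds with $\varphi(t)=4t^\theta$, and $1/\lambda$ is polynomial in $q$.

Let $y'=0$ and $y''=(\lambda z_I)_I$, where $z$ is the computation on a uniform input. Then $y\in\mathcal E_s$, and training pairs can be generated in polynomial time. A test measurement can be computed from the image of an unknown input. A learner as in the statement has risk at most $\lambda^2/2$ for some $n$ polynomial in $q$. By Markov's inequality its error is less than $\lambda$ with probability at least $1/2$. In that case the signs of its coordinates reveal the input, which inverts the one-way function.
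\end{proof}

\begin{remark}
The operator $A$ in this proof is built from the public circuit. The obstruction therefore persists when the learner is given $A$. The computational status of $\theta=1/2$ remains open, except that the fast variant applies when the H\"older constant is small enough for \eqref{eq:fast}.
\end{remark}

\section{APPLICATION TO NONLINEAR TOMOGRAPHY}\label{sec:app}

Let $\mathsf R$ be the Radon transform on the unit disc. A scanner with a polychromatic source is modeled by
\[
A(y)=\Phi(\mathsf Ry),\qquad\Phi(t)=\int e^{-\mu t}\,d\nu(\mu),
\]
where $\nu$ is an unknown probability measure on a fixed compact subinterval of $(0,\infty)$. Take $\Y=H_0^1$ of the disc and $\X=L^2(\mathbb S^1\times[-1,1])$. Let $\K$ be a closed centered ball of functions in $H^\beta(\mathbb R^2)$ supported in the closed disc, with $\beta>1$. After rescaling the norm of $\Y$, we have $\K\subseteq\mathcal E_s$ with $s=(\beta-1)/2$, in the singular basis of the Sobolev embedding.

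By the trace theorem, $\mathsf R$ maps $\Y$ boundedly into $L^\infty$. Since $\Phi$ is entire, Assumption~\ref{as:1} holds. On bounded real intervals $|\Phi'|$ is bounded below, and $\|y\|_{H^{-1/2}}\le C\|\mathsf Ry\|_{L^2}$ for functions supported in the disc \cite[Section II.5]{Nat}. Interpolation between $H^{-1/2}$ and $H^\beta$ gives Assumption~\ref{as:2} with
\[
\varphi(t)=c_1t^\theta,\qquad\theta=\frac{2\beta-2}{2\beta+1}.
\]
The fast variant applies for $\beta>5/2$. For $\beta\ge3$ we have $2s\theta\ge1$, and Corollary~\ref{cor:rate} gives
\[
\mathbb E\|\widehat f(x)-y\|_{H^1}^2\le C\big(\delta^{2\theta}+n^{-1+\eta}\big)
\]
for every image distribution on $\K$. The algorithm evaluates neither $\mathsf R$ nor $\Phi$.

\end{document}
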